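\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dom}{\mathit{dom}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\Mclk}{M^{\mathit{clk}}}
\newcommand{\Crat}{C^{\mathit{rat}}}

\title{Clocked Herbrand Models: an Exact Semantics for Computations at Infinity, and What Structural Resolution Adds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair SLD-derivation can build an infinite term in the limit. It has been known since the 1980s that every term computed at infinity in this way lies in the program's greatest complete Herbrand model, and that the converse fails. We give a greatest fixed point semantics that is sound and complete for these computations, for every Horn clause program and every goal. Its elements are ground terms whose nodes carry an integer clock and a rational rank.

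We then ask whether computation at infinity is determined by finite observations. For SLD-resolution it is not. There is an observationally productive program whose computed terms form a non-Borel set and include a rational term that has no hyperarithmetical derivation.

Structural resolution behaves differently, although it has been claimed to compute the same terms. For programs with linear heads and no existential variables, with all predicates read coinductively, it computes exactly the infinite terms of the greatest complete Herbrand model whose finite parts can all be observed. A derivation can then be computed from the term. This extends to all programs if derivations may restart and omit the occurs check, provided that the algorithm may also compare subterms of the term. Neither change to the derivations can be left out.
\end{abstract}

\section{Introduction}

\subsection{Two Accounts of Infinite Terms}

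A logic program $P$ can define an infinite term in two senses. Declaratively, the term may belong to the \emph{greatest complete Herbrand model} $M^\omega_P$, which means that it has a possibly infinite proof by ground instances of the clauses. Operationally, it may be \emph{computed at infinity}, which means that it is the limit of the partial answers of a fair SLD-derivation. The set of terms computed at infinity is written $C_P$~\cite{EN85,Llo87}.

\begin{example}\label{ex:good}
Let $P_1$ be the program

\medskip\noindent
0. $\mathtt{good(f(X))} \gets \mathtt{good(X)}$

\medskip\noindent
and write $\mathtt f^\omega$ for $\mathtt{f(f(\ldots))}$. The term $\mathtt{good}(\mathtt f^\omega)$ follows from itself by clause 0, so it is in $M^\omega_{P_1}$. Each step of the derivation for $\mathtt{good(X)}$ adds one $\mathtt f$ to the answer, so it is also in $C_{P_1}$.
\end{example}

We always have $C_P\subseteq M^\omega_P$. The model, however, does not record where the symbols of a term come from.

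\begin{example}\label{ex:bad}
The following one-clause programs are discussed by Komendantskaya, Johann and Schmidt~\cite{KJS15}.

\medskip\noindent
$P_2$: \ $\mathtt{bad(f(X))}\gets\mathtt{bad(f(X))}$\\
$P_3$: \ $\mathtt{anySuccessor(s(X))}\gets$\\
$P_4$: \ $\mathtt{p(X,f(X))}\gets\mathtt{p(X,X)}$

\medskip\noindent
Each has an infinite term in its model, and none computes anything at infinity. In $P_2$ the construction of $\mathtt X$ is postponed for ever, in $P_3$ it is never attempted, and in $P_4$ the occurs check prevents it.
\end{example}

\subsection{A Model for Computations at Infinity?}

Falaschi, Levi and Palamidessi described a satisfactory fixed point semantics for infinite terms as an open problem in 1983~\cite{FLP83}. Five years later, Levi and Palamidessi found that none of the proposed semantics agreed with the operational one~\cite{LP88}. Agreement has been obtained by relaxing what counts as computed~\cite{EN85}, by considering only the most general computed objects~\cite{Gol88}, by changing the program~\cite{Hei92}, and by considering only derivations that build no infinite term~\cite{Jau00}. The same mismatch motivated coalgebraic logic programming~\cite{KPS16}. We keep both the program and the definition of $C_P$ as they are.

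\medskip\noindent
\emph{Question 1: Is there a Herbrand-style greatest fixed point semantics that describes $C_P$ exactly, for every program $P$?}

\medskip
Such a semantics has to account for symbols that travel in both directions between a clause and its caller.

\begin{example}\label{ex:fold}
In list notation, let $P_5$ be the program

\medskip\noindent
0. $\mathtt{fold([A,B|X],[0,A,1,B|Y])}\gets\mathtt{fold(X,Y)}$

\medskip\noindent
The goal $\mathtt{fold(Z,Z)}$ feeds the second argument back into the first. It computes the paperfolding stream $z=00100110\ldots$, the irrational term given by $z_{4n}=0$, $z_{4n+2}=1$ and $z_{2m+1}=z_m$. If the second argument of the head is changed to $\mathtt{[A,0,B,1|Y]}$, the first letter is only ever copied from itself and stays unbound.
\end{example}

We attach a \emph{clock} to each node of a term. A positive clock says that the proof of the term delivers that symbol, and a negative clock says that the caller does. The absolute value is the time of delivery. A clause can deliver a symbol by writing it, or by copying a symbol that it received earlier. A second annotation, the \emph{rank}, accounts for the occurs check.

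\subsection{Finite Observability and Structural Resolution}

A corecursive function is productive when each finite part of its output appears in finite time. The central aim of~\cite{KJS15} is to find an account of this kind for logic programs.

\medskip\noindent
\emph{Question 2: Is computation at infinity determined by finite observations, and can the computations be found effectively?}

\medskip
The proposal in~\cite{KJS15} is \emph{structural resolution}, or \emph{S-resolution}. It keeps all the ways of resolving a goal by matching in one and-or tree, the \emph{rewriting tree}, and uses unification to pass from one tree to the next. Section~4.2 of that paper states that, for observationally productive programs, S-resolution and SLD-resolution compute the same terms at infinity. This is not so.

\begin{example}\label{ex:or}
Let $P_6$ be the program

\medskip\noindent
0. $\mathtt{p(X,Y)}\gets\mathtt{good(X)}$\\
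1. $\mathtt{p(X,Y)}\gets\mathtt{inf(Y)}$\\
2. $\mathtt{good(f(X))}\gets\mathtt{good(X)}$\\
3. $\mathtt{inf(s(Y))}\gets\mathtt{inf(Y)}$

\medskip\noindent
A finite goal that generalises $t=\mathtt p(\mathtt f^\omega,\mathtt s^\omega)$ has different variables in its two arguments. An SLD-derivation chooses clause 0 or clause 1 and extends only one argument, so $t\notin C_{P_6}$. A rewriting tree contains both choices, and a unifier found in either branch is applied to the whole tree. Alternating between the branches gives trees with roots
\[
\mathtt{p(X,Y)}\;\rightarrow\;\mathtt{p(f(X'),Y)}\;\rightarrow\;\mathtt{p(f(X'),s(Y'))}\;\rightarrow\;\cdots
\]
These converge to $t$, while the branch through clause 0 grows into a proof of $t$.
\end{example}

This sharing between branches turns out to be what makes S-resolution finitely observable. We prove the following results, reading all predicates coinductively.

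\begin{itemize}
\item For every program and goal, the greatest clocked Herbrand model is sound and complete for SLD-computations at infinity (Theorem~\ref{thm:main}). This answers Question~1.

\item For programs with linear heads and no existential variables, S-resolution computes exactly the finitely observable infinite terms of $M^\omega_P$. These include all of $C_P$. A single algorithm that reads the term finds a derivation without backtracking (Corollary~\ref{cor:strict}).

\item The same characterisation holds for all programs if S-derivations may restart and omit the occurs check. The algorithm then also tests subterms of the term for equality (Theorem~\ref{thm:obs}). Both changes are necessary (Proposition~\ref{prop:sharp}).

\item For SLD-resolution, both parts of Question~2 have a negative answer, already for one observationally productive program with linear heads and no existential variables (Theorem~\ref{thm:lower}).
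\end{itemize}

\subsection{Paper overview}

Section~\ref{sec:prelim} recalls terms, models and SLD-derivations. Section~\ref{sec:clock} defines clocked Herbrand models and proves them sound and complete. Section~\ref{sec:S} establishes the finite observability of S-resolution, and Section~\ref{sec:lower} proves the negative results. Section~\ref{sec:concl} discusses related work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Terms, Clauses, Unifiers}

We fix a finite signature $\Sigma$ that contains a constant. As in~\cite{KJS15}, predicates are treated as symbols of $\Sigma$. A \emph{term} $t$ is a finite or infinite tree labelled by symbols and variables in a way that respects arities. Its set of \emph{nodes} is $\dom(t)\subseteq\mathbb N^*$, its label at $w$ is $t(w)$, and its subterm at $w$ is $t|_w$. A term is \emph{ground} if it has no variables, \emph{linear} if no variable occurs twice in it, and \emph{rational} if it has finitely many distinct subterms. Substitutions may introduce infinite terms. We write $s\le t$ if $t$ is a substitution instance of $s$.

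The ground terms form a compact metric space. A sequence of terms $h_k$ converges to a ground term $t$ iff, for every $w\in\dom(t)$, we have $h_k(w)=t(w)$ for almost all $k$. Substitution preserves symbols and equalities between subterms. Hence a chain $h_0\le h_1\le\cdots$ converges to $t$ iff every $h_k\le t$ and every node of $t$ carries a symbol of $\Sigma$ in some $h_k$.

A \emph{clause} $A\gets B_1,\ldots,B_n$ consists of finite non-variable terms, and a \emph{program} is a finite non-empty list of clauses. A \emph{goal} is a finite non-variable term $g$, and its \emph{goal clause} is $?\gets g$. A variable of a clause is \emph{existential} if it does not occur in the head. A program is \emph{non-overlapping} if no two of its heads have a common finite instance. It is \emph{observationally productive} if every derivation that starts from a finite term and uses only matching is finite.

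We use two standard facts about unification~\cite{Cou83,Llo87}. If a finite set of equations between rational terms has a solution, then it has a rational \emph{most general unifier} (mgu) $\theta$. This is a solution such that $\rho=\rho\theta$ for all solutions $\rho$, including infinite ones. If the equations are between finite terms and have a solution in finite terms, then $\theta$ is finite. \emph{Finite unification} performs the occurs check and so succeeds only in the second situation. \emph{Rational unification} omits the check. We use finite unification unless we say otherwise.

\subsection{Skeletons and Greatest Complete Herbrand Models}

A set of ground terms is \emph{closed backward} if each member is the head of a ground instance of a clause of $P$ whose body terms are also members. The largest such set is $M^\omega_P$. It is topologically closed~\cite{Llo87}.

It is convenient to separate the clauses used in a proof from their instantiation~\cite{DM93}.

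\begin{definition}
A \emph{skeleton} for $g$ is a possibly infinite tree whose root carries $?\gets g$ and whose other vertices carry copies of clauses of $P$, all renamed apart. Each vertex has one child for each term in its body. The child of the root is the \emph{top vertex}.

A non-root vertex $\nu$ gives an equation $e_\nu$ between its head $H_\nu$ and the corresponding body term of its parent. A \emph{solution} of the skeleton is a solution of all these equations. An \emph{initial set} is a finite non-empty set $F$ of non-root vertices that contains the non-root ancestors of its members. We put $E_F=\{e_\nu\mid\nu\in F\}$, and write $\theta_F$ for its mgu.
\end{definition}

A ground instance $t$ of $g$ is in $M^\omega_P$ iff some skeleton for $g$ has a ground solution $\rho$ with $\rho(g)=t$.

\begin{lemma}\label{lem:compact}
Let $\pi$ be a skeleton for $g$ and let $t$ be ground. If every $E_F$ has a solution $\sigma$ with $\sigma(g)\le t$, then $\pi$ has a ground solution $\rho$ with $\rho(g)=t$.
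\end{lemma}

\begin{proof}
For each $F$, the ground solutions of $E_F$ that send $g$ to $t$ form a non-empty closed subset of the compact space of ground substitutions. A finite union of initial sets is initial, so these subsets have the finite intersection property.
\end{proof}

\subsection{SLD-Computations at Infinity}\label{sec:sld}

An SLD-derivation for $g$ is \emph{fair} if it ends with the empty list of subgoals, or if it is infinite and every subgoal is eventually selected. If its mgus are $\theta_1,\theta_2,\ldots$, then its \emph{answers} are the terms $\theta_k\cdots\theta_1(g)$. It is \emph{directed at} $t$ if every answer is $\le t$. It \emph{produces} a node $w$ if some answer has a symbol of $\Sigma$ at $w$.

\begin{definition}
$C_P(g)$ is the set of infinite ground terms $t$ such that some fair SLD-derivation for $g$ is directed at $t$ and produces all nodes of $t$. We put $C_P=\bigcup_g C_P(g)$. The set $\Crat_P(g)$ is defined in the same way with rational unification.
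\end{definition}

The condition says that the answers converge to $t$, so $C_P$ is the set defined in~\cite{Llo87}.

The clause copies used in a fair derivation form a skeleton. Each step solves one further equation of that skeleton, so the $k$th answer is $\theta_F(g)$ up to renaming, where $F$ consists of the first $k$ vertices used. Conversely, if every $E_F$ of a skeleton is unifiable, then taking its vertices in breadth-first order gives a fair derivation. Since $F\subseteq F'$ implies $\theta_F(g)\le\theta_{F'}(g)$, the skeleton alone determines which terms a fair derivation is directed at and which nodes it produces.

\section{Soundness and Completeness of Clocked Herbrand Models}\label{sec:clock}

\subsection{Clocked Terms and Clocked Instances}

Let $C$ be a clause or a goal clause, let $s$ be one of its terms, and let $\rho$ be a ground substitution. A node $w$ of $\rho(s)$ is \emph{written} in $C$ if $s$ already has a symbol of $\Sigma$ at $w$. Otherwise $w=uv$, where $s(u)$ is a variable $X$, and we call $(X,v)$ the \emph{address} of the node in $C$. Two different nodes of $\rho(C)$ with the same address are \emph{twins}. They may lie in the same term or in different terms. Twins carry equal subterms, and their $i$th children are again twins.

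\begin{definition}
A \emph{clocked term over $t$} consists of a ground term $t$, a \emph{clock} $c:\dom(t)\to\mathbb Z$, and a \emph{rank} $r:\dom(t)\to\mathbb Q$ such that $r(wi)<r(w)$ whenever $wi\in\dom(t)$.
\end{definition}

A clock of $0$ will mean that nothing is promised about the node.

\begin{definition}\label{def:inst}
Take a ground instance of a clause or goal clause $C$, and give each of its terms a clock and a rank. The clause \emph{owes} the head nodes with positive clock and the body nodes with negative clock. It \emph{receives} the head nodes with negative clock and the body nodes with positive clock. The result is a \emph{clocked instance} of $C$ if
\begin{enumerate}
\item each owed node is written in $C$, or has a received twin whose clock is strictly smaller in absolute value; and
\item twins have equal ranks.
\end{enumerate}
\end{definition}

\begin{definition}
A set of clocked terms is \emph{closed backward} if each member is the head of a clocked instance of a clause of $P$ whose body terms are also members. The \emph{greatest clocked Herbrand model} $\Mclk_P$ is the largest such set. A clocked term $\tau$ \emph{fits} $g$ if $?\gets\tau$ is a clocked instance of $?\gets g$.
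\end{definition}

Equivalently, $\Mclk_P$ is the greatest fixed point of the immediate consequence operator on clocked instances. The definition refers neither to unifiers nor to derivations, and the model does not depend on the goal.

\begin{theorem}[Soundness and completeness]\label{thm:main}
Let $P$ be any program, $g$ a goal, $t$ a ground term, and $W\subseteq\dom(t)$. The following are equivalent.
\begin{enumerate}
\item Some fair SLD-derivation for $g$ is directed at $t$ and produces every node in $W$.
\item Some clocked term over $t$ belongs to $\Mclk_P$, fits $g$, and has non-zero clock on $W$.
\end{enumerate}
In particular, an infinite ground term $t$ is in $C_P(g)$ iff (2) holds with $W=\dom(t)$. If ranks are omitted from the definitions, the same statements hold for rational unification and $\Crat_P(g)$.
\end{theorem}

Exhibiting a backward closed set of clocked terms is therefore a sound and complete method for proving that a term is computed at infinity. We illustrate the theorem before proving it.

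\begin{example}
In $P_2$, a positive clock at a head node inside $\mathtt X$ requires a smaller positive clock at the same node of the body. This cannot continue for ever. In $P_3$, a node inside $\mathtt X$ has no twin, so its clock cannot be positive either. In $P_4$, the first argument of the head has smaller rank than the second, while the two arguments of the body have equal ranks. Thus no body is also a head, and $\Mclk_{P_4}$ is empty.
\end{example}

\begin{example}\label{ex:fold2}
Consider $P_5$. Let $z^j$ be the suffix of $z$ that starts at index $j$, and let \emph{cell $j$} consist of the letter $z_j$ and the list constructor above it. Define $\tau_n$ over $\mathtt{fold}(z^{2n},z^{4n})$ as follows. Cell $j$ has clock $-(2j+n+3)$ in the first argument and clock $2j-n+2$ in the second. Its constructor has rank $1/(j+1)$ and its letter has rank $0$. The root has clock $1$ and rank $2$.

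Then $\tau_n\gets\tau_{n+1}$ is a clocked instance of clause 0. Nodes inside $\mathtt X$ and $\mathtt Y$ are passed on with a delay of one. For $m\in\{2n,2n+1\}$, the letter $z_{2m+1}$ is owed at time $4m-n+4$, and its twin $z_m$ is received at the earlier time $2m+n+3$. All other owed nodes are written.

Moreover, $\tau_0$ fits $\mathtt{fold(Z,Z)}$, since the goal clause receives cell $j$ at time $2j+2$ and owes it at time $2j+3$. Hence $\mathtt{fold}(z,z)\in C_{P_5}$.
\end{example}

\subsection{Unification as Linking}

Fix a skeleton and a ground solution $\rho$, and put $t_\nu=\rho(H_\nu)$. A \emph{place} is a pair $(\nu,w)$, where $\nu$ is a non-root vertex and $w\in\dom(t_\nu)$. Its proper descendants are the places $(\nu,wv)$ with $v$ non-empty.

Each place occurs in two clause instances: in the head of its \emph{lower} clause, which is the one at $\nu$, and in the body of its \emph{upper} clause, which is the one at the parent of $\nu$. A place is an \emph{anchor} if it is written in at least one of them. Two places are \emph{linked} if they are equal or are joined by a finite chain of twins. For an initial set $F$, they are \emph{$F$-linked} if this holds using only places whose vertex is in $F$.

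The next lemma adapts the description of unification by equivalence classes of nodes~\cite{PW78} to the nodes of a given infinite solution.

\begin{lemma}\label{lem:link}
Let $F$ be an initial set, let $\theta_F$ be the rational mgu of $E_F$, and consider only places with vertex in $F$.
\begin{enumerate}
\item[(a)] A place $(\nu,w)$ is $F$-linked to an anchor iff $\theta_F(H_\nu)$ has a symbol of $\Sigma$ at $w$.
\item[(b)] $E_F$ has a finite solution iff no place is $F$-linked to one of its proper descendants.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a second solution $\rho'$. Call a place \emph{anchored} if it is $F$-linked to an anchor. Call an address anchored if some place with that address is anchored; then all such places are. Obtain $\rho'(X)$ from $\rho(X)$ by putting a fixed new variable at each minimal node $v$ for which $(X,v)$ is not anchored.

Let $s$ be either side of $e_\nu$, where $\nu\in F$. The nodes written in $s$ are anchors, and any other node is anchored iff its address is. So $\rho'(s)$ is $t_\nu$ cut off at its minimal unanchored places. This term is the same for both sides of $e_\nu$. Hence $\rho'$ solves $E_F$.

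(a) If $(\nu,w)$ has address $(X,v)$ in either of its clauses, then $\theta_F(H_\nu)$ has a symbol at $w$ iff $\theta_F(X)$ has one at $v$. Twins therefore agree on this property, and anchors have it. Conversely, since $\rho'=\rho'\theta_F$, a symbol of $\theta_F(H_\nu)$ at $w$ is also present in $\rho'(H_\nu)$. Thus $(\nu,w)$ is anchored.

(b) Suppose that no place is $F$-linked to a proper descendant. The places along a branch of $t_\nu$ then lie in distinct $F$-link classes. There are finitely many anchors, so the number of anchored places on a branch is bounded. Hence $\rho'$ is a finite solution.

Conversely, suppose that $E_F$ has a finite solution, so that $\theta_F$ is finite. Put $s=\theta_F(H_\nu)$ and note that $s\le t_\nu$. If $w\in\dom(s)$, let the height of $(\nu,w)$ be the number of nodes of $s|_w$. Otherwise $w=uv$, where $s(u)$ is a variable and $v$ is non-empty, and we let the height be $-|v|$. The height of a place with address $(X,v')$ depends only on $\theta_F(X)$ and $v'$, so twins have equal heights. Proper descendants have strictly smaller heights. Hence no place is $F$-linked to one of them.
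\end{proof}

\subsection{Proof of Soundness and Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every chain of twins lies within some initial set. By Section~\ref{sec:sld} and Lemmas~\ref{lem:compact} and~\ref{lem:link}, statement (1) is therefore equivalent to the existence of a skeleton for $g$ and a ground solution $\rho$ with $\rho(g)=t$ such that
\begin{enumerate}
\item[(L1)] for the top vertex $\nu_0$ and each $w\in W$, the place $(\nu_0,w)$ is linked to an anchor; and
\item[(L2)] no place is linked to one of its proper descendants.
\end{enumerate}

\emph{From (2) to (1).} Start with the clocked instance $?\gets\tau$ of the goal clause, and use backward closure repeatedly to choose a clocked instance for each body term. After renaming clauses apart, this gives a skeleton and a ground solution $\rho$ with $\rho(g)=t$. Each place has a clock and a rank, which are the same in its two clauses.

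A place with positive clock is owed by its lower clause, and a place with negative clock is owed by its upper clause. In either case it is an anchor, or it has a twin whose clock is non-zero and smaller in absolute value. By induction on that value, every place with non-zero clock is linked to an anchor. This gives (L1). Ranks are constant on link classes and decrease along descendants, which gives (L2).

\emph{From (1) to (2).} Assume (L1) and (L2). For a place $p$, let $d(p)$ be the least number of steps between twins needed to reach an anchor. If no anchor is linked to $p$, give $p$ the clock $0$. Otherwise choose one of its two clauses as its \emph{supplier}:
\begin{itemize}
\item if $d(p)=0$, choose a clause in which $p$ is written;
\item if $d(p)>0$, choose a clause in which $p$ has a twin $q$ with $d(q)=d(p)-1$.
\end{itemize}
Give $p$ the clock $d(p)+1$ if its supplier is its lower clause, and $-(d(p)+1)$ otherwise. Then $p$ is owed by its supplier and received by its other clause.

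We check condition (1) of Definition~\ref{def:inst}. Suppose that a clause $C$ owes $p$ and that $p$ is not written in $C$. Then $p$ has a twin $q$ in $C$ with $d(q)=d(p)-1$, and it remains to show that $C$ receives $q$. If it did not, $C$ would be the supplier of $q$. Since $q$ has an address in $C$, it is not written there. It would therefore have a twin $q'$ in $C$ with $d(q')=d(p)-2$. But $p$, $q$ and $q'$ have the same address in $C$, so $q'$ would be a twin of $p$. This contradicts the definition of $d(p)$.

To define ranks, write $K\to K'$ if some place in the link class $K$ has a child in the link class $K'$. The $i$th children of linked places are linked. A cycle of $\to$ would therefore link a place to one of its proper descendants, contrary to (L2). So the transitive closure of $\to$ is a strict partial order on a countable set. Extend it to a linear order and embed that order in $(\mathbb Q,>)$. Giving each place the number assigned to its class yields ranks that agree on twins and decrease from parent to child.

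The terms $t_\nu$, with these clocks and ranks, form a backward closed set. The one at the top vertex is over $t$ and fits $g$. By (L1), it has non-zero clock on $W$.

With rational unification every $E_F$ is unifiable as soon as $\rho$ exists. Condition (L2) then disappears, and the same proof applies without ranks.
\end{proof}

\section{Finite Observability of S-Resolution}\label{sec:S}

\subsection{Rewriting Trees and S-Computations at Infinity}

We recall the rewriting trees of~\cite{KJS15}, making the values of existential variables explicit. An \emph{or-position} of \emph{level} $n$ is a word $i_1j_1\cdots j_{n-1}i_n$. It describes applying clause $i_1$ to the goal, clause $i_2$ to body term $j_1$ of that clause, and so on. We identify the non-root vertices of a skeleton with the or-positions that describe them.

\begin{definition}
A \emph{rewriting tree} $T$ is given by a term $h$, its \emph{root}, and a function $\eta$ that assigns a term to each existential variable of the clause at each or-position. The first and-node of $T$ is labelled $h$. An and-node labelled $s$ has one child for each clause of $P$, at the corresponding or-position $u$.
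\begin{itemize}
\item If $s$ is an instance of the head of that clause, then $u$ is \emph{expanded}. Its children are and-nodes labelled by the body terms, with head variables instantiated by the matcher and existential variables by $\eta$.
\item Otherwise $u$ is a leaf, called an \emph{or-node variable}.
\end{itemize}
The set of expanded or-positions is $\Exp(T)$.
\end{definition}

A substitution $\lambda$ acts on $T$ by acting on $h$ and on all values of $\eta$. We write $T\le T'$ if $T'=\lambda(T)$ for some $\lambda$. In the \emph{initial tree} of $h$, the values of $\eta$ are distinct variables that do not occur in $h$. This tree is $\le$ every tree whose root is an instance of $h$.

\begin{definition}
Let $u$ be an or-node variable of $T$ whose parent is labelled $s$. If $s$ and a fresh copy of the head at $u$ have an mgu $\theta$, then the \emph{transition at $u$} leads to $T_u=\theta(T)$. A \emph{restart} replaces $T$ by the initial tree of its root.

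A \emph{strict S-derivation} for $g$ is a sequence of transitions, with finite unification, from the initial tree of $g$. A \emph{liberal S-derivation} uses rational unification and may also contain restarts.
\end{definition}

The strict derivations are those of~\cite{KJS15}. A restart keeps the answer obtained so far and forgets only the bindings of existential variables. In both kinds of derivation, the roots form a chain under $\le$.

\begin{definition}\label{def:S}
A rewriting tree \emph{succeeds to depth $n$} if the first $n$ levels of some skeleton are expanded in it. An S-derivation \emph{computes} an infinite ground term $t$ if its roots converge to $t$ and, for every $n$, one of its trees succeeds to depth $n$. The roots of a finite derivation are regarded as eventually constant. We write $S_P(g)$ and $S^+_P(g)$ for the sets of terms computed by strict and by liberal S-derivations for $g$.
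\end{definition}

The definition in~\cite{KJS15} also allows predicates to be typed as inductive, and expresses progress through conditions on open nodes of subtrees. We read all predicates coinductively and state progress directly. Our results concern Definition~\ref{def:S}. The derivation in Example~\ref{ex:or} also meets the original definition: type all symbols as coinductive, and take in each tree the subtree that uses clause 0 followed by clause 2.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $T\le T'$, then $\Exp(T)\subseteq\Exp(T')$.
\item[(b)] Let $u$ be an or-node variable of $T$, and suppose that $T\le T'$ and $u\in\Exp(T')$. Then $T_u$ exists under rational unification, $u\in\Exp(T_u)$, and $T_u\le T'$. If all terms of $T$ and $T'$ are finite, the transition passes the occurs check.
\item[(c)] Let $F$ be an initial set of a skeleton for $g$, and let $g\le h$. Then $E_F$ has a solution that sends $g$ to $h$ iff $F\subseteq\Exp(T)$ for some $T$ with root $h$. Finite solutions correspond to trees whose terms are finite. The equivalence also holds for the whole skeleton in place of $F$.
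\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T'=\lambda(T)$. By induction on levels, an and-node labelled $s$ in $T$ is labelled $\lambda(s)$ in $T'$. A head that matches $s$ also matches $\lambda(s)$.

(b) Let $H$ be the fresh copy of the head at $u$, and let $s$ label the parent of $u$. We have $\lambda(s)=\kappa(H)$ for some $\kappa$. Since $H$ shares no variables with $T$, the two substitutions combine into a unifier $\mu$ of $s$ and $H$ with $\mu(T)=T'$. So an mgu $\theta$ exists, and $T'=\mu\theta(T)=\mu(T_u)$. The position $u$ is expanded in $T_u$ because $\theta(s)=\theta(H)$. If $\lambda(s)$ is finite, then $s$ and $H$ have a finite unifier.

(c) Given $T$, its matchers and its function $\eta$ extend the matcher of $g$ against $h$ to a solution. Given a solution, let $\eta$ agree with it on $F$ and take a constant value elsewhere. By induction on levels, the label above each $\nu\in F$ is the image of $H_\nu$ under the solution.
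\end{proof}

Suppose that a list of or-positions has each position after its ancestors. To \emph{expand the list} is to go through it in order, skipping the positions that are already expanded and making a transition at each of the others. By (b), if $T\le T'$ and the list lies in $\Exp(T')$, then this can be done starting from $T$, and all resulting trees are $\le T'$. The procedure does not depend on $T'$.

\begin{proposition}\label{prop:sandwich}
For every $P$ and $g$,
\[
C_P(g)\subseteq S_P(g)\subseteq S^+_P(g)\subseteq M^\omega_P
\qquad\text{and}\qquad
\Crat_P(g)\subseteq S^+_P(g).
\]
If $P$ is non-overlapping, then $C_P(g)=S_P(g)$.
\end{proposition}

\begin{proof}
Let $\pi$ be the skeleton of an SLD-derivation that computes $t$. Expand $\pi$ in breadth-first order from the initial tree of $g$. By Lemmas~\ref{lem:compact} and~\ref{lem:basic}(c), all of $\pi$ is expanded in some tree with root $t$. Hence the transitions exist and all roots are $\le t$. Once an initial set $F$ has been expanded, the root is an instance of $\theta_F(g)$. So this derivation computes $t$. If the SLD-derivation uses finite unification, then each $\theta_F$ gives a tree with finite terms in which $F$ is expanded. By Lemma~\ref{lem:basic}(b), all transitions then pass the occurs check. This proves $\Crat_P(g)\subseteq S^+_P(g)$ and $C_P(g)\subseteq S_P(g)$. Strict derivations are liberal, so $S_P(g)\subseteq S_P^+(g)$.

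Let $t\in S^+_P(g)$. For every $n$, the equations on the first $n$ levels of some skeleton have a solution $\sigma$ with $\sigma(g)\le t$. There are finitely many choices for those levels, so by K\"onig's lemma one skeleton works for all $n$. Lemma~\ref{lem:compact} gives $t\in M^\omega_P$.

Finally, let $P$ be non-overlapping, and let the strict derivation $T_0,T_1,\ldots$ compute $t$. Its labels are finite, so no and-node has two expanded children. Since its trees succeed to every depth, $\bigcup_k\Exp(T_k)$ forms a skeleton. Each initial set $F$ of this skeleton is expanded in some $T_k$. Hence $\theta_F$ is finite and $\theta_F(g)\le t$. Conversely, if $F$ contains the positions of the first $k$ transitions, then Lemma~\ref{lem:basic}(b) and (c) show that the root of $T_k$ is $\le\theta_F(g)$. The fair SLD-derivation along this skeleton therefore computes $t$.
\end{proof}

\subsection{From Finite Observations to Infinite Derivations}

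\begin{definition}
A ground term $t$ is \emph{finitely observable} from $g$ if, for every $n$, some finite liberal S-derivation for $g$ ends with a root $h\le t$ that has no variable at depth $n$ or less. It is \emph{strictly} finitely observable if strict derivations suffice.
\end{definition}

The derivations for different $n$ need not be related, and their trees need not succeed to any given depth. The next lemma allows us to combine them nevertheless. In it, we allow derivations to start from rational terms.

\begin{lemma}[Replay]\label{lem:replay}
Let $D$ be a finite liberal S-derivation for $g$ that ends in a tree $T$ with root $\le t$. Let $h$ be a rational term with $g\le h\le t$. From $D$ and $h$ one can compute a finite liberal S-derivation for $h$ that ends in a tree $T'\ge T$ with root $\le t$.
\end{lemma}

\begin{proof}
Suppose first that $D=T_0,\ldots,T_k$ has no restarts, and that its transitions are at $u_1,\ldots,u_k$. Choose an instance $T^*$ of $T_k$ with root $t$. The initial tree $T'_0$ of $h$ satisfies $T_0\le T'_0\le T^*$.

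Assume that $T_{i-1}\le T'_{i-1}\le T^*$. The position $u_i$ occurs in $T'_{i-1}$, because its proper ancestors are expanded there. If it is expanded too, put $T'_i=T'_{i-1}$. Otherwise make the transition at $u_i$. Since $u_i\in\Exp(T^*)$, Lemma~\ref{lem:basic}(b) shows that this transition exists and that its result $T'_i$ is $\le T^*$. In both cases $T_{i-1}\le T'_i$ and $u_i\in\Exp(T'_i)$, so the same lemma gives $T_i\le T'_i$. The construction uses only matching and unification of rational terms, and does not need to know $T^*$.

If $D$ has restarts, apply this construction to each segment between restarts in turn, and restart between the resulting segments. This is possible because every root in $D$ is $\le t$.
\end{proof}

\begin{theorem}[Finite observability]\label{thm:obs}
Let $P$ be any program, $g$ a goal, and $t$ an infinite ground term. Then
\[
t\in S^+_P(g)\quad\text{iff}\quad t\in M^\omega_P\text{ and $t$ is finitely observable from $g$}.
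\]
Moreover, one algorithm outputs a liberal S-derivation that computes $t$ whenever $t\in S^+_P(g)$. It takes $P$ and $g$ as input, and may query the symbol at a node of $t$ and whether two nodes of $t$ carry equal subterms.
\end{theorem}

\begin{proof}
If $t\in S^+_P(g)$, then $t\in M^\omega_P$ by Proposition~\ref{prop:sandwich}, and the prefixes of the derivation show that $t$ is finitely observable.

For the converse, enumerate all finite liberal S-derivations for $g$, coded as lists of or-positions and restarts. Keep those whose last root is $\le t$. Begin with the initial tree of $g$. For each derivation that is kept, restart and replay it from the current root by Lemma~\ref{lem:replay}. All roots obtained are $\le t$, and each kept root is eventually generalising the current one. By finite observability, the roots converge to $t$.

Since $t\in M^\omega_P$ and $g\le t$, some whole skeleton is expanded in a tree with root $t$. Expanding its first $n$ levels from the initial tree of $g$ gives a finite derivation that is kept. By Lemma~\ref{lem:basic}(a), its replay ends in a tree that succeeds to depth $n$. So the constructed derivation computes $t$.

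It remains to decide $h\le t$ for a rational term $h$. Choose one node of $h$ to represent each of its finitely many subterms, with the root representing $h$. For each representative $w$ that carries a symbol, check that $t$ has that symbol at $w$. For each child $wi$, check also that $t|_{wi}=t|_v$, where $v$ represents $h|_{wi}$. These conditions are necessary. If they hold, sending each variable to the subterm of $t$ at its representative turns $h$ into $t$, by induction on depth.
\end{proof}

For the following programs and terms, the original rewriting trees need no modification. Call a term \emph{acyclic} if none of its subterms is a proper subterm of itself.

\begin{corollary}\label{cor:strict}
Let $P$ have no existential variables and let $t$ be an infinite ground term. Suppose that all heads of $P$ are linear or that $t$ is acyclic. Then $t\in S_P(g)$ iff $t\in M^\omega_P$ and $t$ is strictly finitely observable from $g$.

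If the heads are linear, then one algorithm, which queries only symbols of $t$, outputs a strict S-derivation that computes $t$ whenever $t\in S_P(g)$.
\end{corollary}

\begin{proof}
Without existential variables a rewriting tree is determined by its root, so restarts do nothing. By Theorem~\ref{thm:obs}, it suffices to show that a transition from a finite root to a root $\le t$ passes the occurs check. Let the transition unify the finite label $s$ with the fresh head $H$ by the mgu $\theta$.

If $H$ is linear, cut off the terms that $\theta$ assigns to the variables of $s$ at a depth greater than that of $H$. The resulting finite instance of $s$ still has all the symbols of $H$, so it is an instance of $H$. Thus there is a finite unifier.

If $t$ is acyclic, then the new root is finite: an infinite rational term has equal subterms at two nodes on one branch, and so do all its instances. Every variable of $s$ occurs in the old root. Hence $\theta(s)=\theta(H)$ is finite.

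For the algorithm, let $T^*$ be the tree with root $t$, and expand $\Exp(T^*)$ in breadth-first order from the initial tree of $g$. Whether a linear head matches a label of $T^*$ depends on finitely many symbols of $t$, so this is effective. Any finite derivation for $g$ with last root $\le t$ makes its transitions inside $\Exp(T^*)$. By Lemma~\ref{lem:basic}(b), its last tree is $\le$ some tree constructed by the algorithm. So the algorithm's derivation computes $t$ if any derivation does.
\end{proof}

\section{SLD-Resolution Is Not Finitely Observable}\label{sec:lower}

The ground instances of a term form a closed set, and there are countably many finite derivations. Hence the finitely observable terms of $M^\omega_P$ form a Borel set, in both the strict and the liberal sense. The same is true of any set defined from tests on symbols and subterms by Boolean operations and quantification over finite objects. We show that $C_P$ has no such definition in general. The coding by recurrent runs that we use is standard~\cite{Har86}.

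\subsection{A Productive Program with a Non-Borel Set of Answers}

We need the following consequences of Kleene's normal form theorem; see~\cite[Chapter~16]{Rog67} and~\cite{Kec95}. There are trees $\mathit{Tr}(n,\alpha)\subseteq\mathbb N^*$, decidable uniformly in $n\in\mathbb N$ and $\alpha\in\{\mathtt a,\mathtt b\}^\omega$, with these properties. Let $\mathit{IF}$ be the set of pairs $(n,\alpha)$ whose tree has an infinite branch.
\begin{enumerate}
\item[(K1)] $\mathit{IF}$ is not Borel.
\item[(K2)] $\{n\mid(n,\mathtt a^\omega)\in\mathit{IF}\}$ is $\Sigma^1_1$-complete.
\item[(K3)] Some $\mathit{Tr}(n,\mathtt a^\omega)$ has an infinite branch but no hyperarithmetical one.
\end{enumerate}

Consider counter machines whose instructions increment a counter, test a counter for zero and otherwise decrement it, read the next letter of $\alpha$, or guess one of two successor states. Counter machines simulate Turing machines~\cite{Min67}, so there is one that behaves as follows when started with $n$ in its first counter. In its initial state $q_0$ it guesses whether to stay in $q_0$ or to begin. It then works in rounds, storing the letters it has read and a sequence of numbers. In each round it
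\begin{enumerate}
\item reads one more letter;
\item guesses a number in unary and appends it to the sequence;
\item halts unless the sequence is in $\mathit{Tr}(n,\alpha)$, reading further letters as required; and
\item passes once through a distinguished state $q_*$.
\end{enumerate}
Call a run \emph{recurrent} if it visits $q_*$ infinitely often. There is a recurrent run iff $(n,\alpha)\in\mathit{IF}$. Such a run reads all of $\alpha$ and makes infinitely many guesses, and an infinite branch can be computed from it.

The program $P_7$ has one clause for each move from a state $q$ to a state $q'$. It is obtained from
\[
q(\mathtt X_1,\ldots,\mathtt X_k,\mathtt I,\mathtt{s(K)},\mathtt A)\gets q'(\mathtt X_1,\ldots,\mathtt X_k,\mathtt I,\mathtt K,\mathtt A)
\]
by the following changes. An increment replaces $\mathtt X_j$ by $\mathtt s(\mathtt X_j)$ in the body, and a decrement does so in the head. A successful zero test replaces $\mathtt X_j$ by $\mathtt 0$ on both sides. Reading a letter replaces $\mathtt I$ by $\mathtt{a(I)}$ or $\mathtt{b(I)}$ in the head. If $q=q_*$, then $\mathtt A$ is also replaced by $\mathtt{f(A)}$ in the head.

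The heads of $P_7$ are linear, and it has no existential variables. It is observationally productive because every clause removes an $\mathtt s$ from the argument containing $\mathtt K$. Regarding $\alpha$ as an infinite term with unary symbols, put
\[
g_n=q_0(\mathtt s^n(\mathtt 0),\mathtt 0,\ldots,\mathtt 0,\mathtt I,\mathtt K,\mathtt A),
\qquad
t_{n,\alpha}=q_0(\mathtt s^n(\mathtt 0),\mathtt 0,\ldots,\mathtt 0,\alpha,\mathtt s^\omega,\mathtt f^\omega).
\]
The move from $q_0$ to itself shows that $t_{n,\alpha}\gets t_{n,\alpha}$ is an instance of a clause. Each $t_{n,\alpha}$ thus has a cyclic proof of one step.

\begin{lemma}\label{lem:run}
If $(n,\alpha)\in\mathit{IF}$, then $t_{n,\alpha}\in C_{P_7}(g_n)$. Conversely, the clauses of any SLD-derivation that computes $t_{n,\alpha}$, from any goal, form a recurrent run on $(n,\alpha)$.
\end{lemma}

\begin{proof}
Follow a recurrent run from $g_n$. In each subgoal the counters are ground and the last three arguments are distinct variables, so every step succeeds. In the limit, $\mathtt I$, $\mathtt K$ and $\mathtt A$ are bound to $\alpha$, $\mathtt s^\omega$ and $\mathtt f^\omega$.

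Conversely, let a derivation for $g$ compute $t_{n,\alpha}$. By Lemma~\ref{lem:compact}, its skeleton has a ground solution that sends $g$ to $t_{n,\alpha}$. Its clauses therefore form a run on $(n,\alpha)$. The last argument of $g$ has the form $\mathtt f^m(\mathtt Z)$. The variable $\mathtt Z$ occurs nowhere else in $g$, since no other argument of $t_{n,\alpha}$ contains $\mathtt f$. Thus the last arguments in the equations of the skeleton share no variables with the other arguments. If $q_*$ were visited only $m'$ times, no answer would have more than $\max(m,m')$ symbols in its last argument. So the run is recurrent.
\end{proof}

\begin{theorem}\label{thm:lower}
The program $P_7$ is observationally productive, has linear heads and no existential variables, and has the following properties.
\begin{enumerate}
\item $C_{P_7}$ is not Borel.
\item Membership of rational terms in $C_{P_7}$ is $\Sigma^1_1$-complete, even for terms that have a one-step cyclic proof.
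\item Some rational term in $C_{P_7}$ is computed by no hyperarithmetical SLD-derivation, but is computed by a computable strict S-derivation.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:run}, $\mathit{IF}$ is the preimage of $C_{P_7}$ under the continuous map $(n,\alpha)\mapsto t_{n,\alpha}$. So (1) follows from (K1).

The terms $t_{n,\mathtt a^\omega}$ are rational, so (K2) gives hardness in (2). The problem is in $\Sigma^1_1$ because being a fair derivation that converges to a given rational term is an arithmetical property of a sequence.

For (3), take $n$ as in (K3). Any SLD-derivation that computes $t_{n,\mathtt a^\omega}$ yields a recurrent run, from which an infinite branch of $\mathit{Tr}(n,\mathtt a^\omega)$ can be computed. So the derivation is not hyperarithmetical. On the other hand, the term is in $S_{P_7}(g_n)$ by Proposition~\ref{prop:sandwich}. Its symbols are computable, so Corollary~\ref{cor:strict} gives a computable strict S-derivation.
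\end{proof}

By (2), no decidable or even arithmetical test can be added to loop detection so that it accepts exactly the rational terms computed at infinity. Part (1) limits how far the annotations of Section~\ref{sec:clock} can be simplified.

\begin{corollary}
Let $Y$ be a Polish space of annotations, and let $R$ be a Borel relation between ground terms and $Y$. If $C_{P_7}=\{t\mid\exists y.\,R(t,y)\}$, then for some $t$ the set $\{y\mid R(t,y)\}$ is not a countable union of compact sets.
\end{corollary}

\begin{proof}
By the Arsenin--Kunugui theorem~\cite[Theorem~18.18]{Kec95}, a Borel relation whose sections are countable unions of compact sets has a Borel projection.
\end{proof}

For example, clocks cannot be replaced by finitely many labels per node that are subject only to topologically closed conditions.

\subsection{Restarts and Rational Unification Are Both Needed}

\begin{proposition}\label{prop:sharp}
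There is a program $P_8$ with linear heads, and a program $P_9$ without existential variables, for each of which $S_P(g)$ is not Borel for some goal $g$. Hence the characterisation in Theorem~\ref{thm:obs} fails if restarts are forbidden, and also if the occurs check is imposed.
\end{proposition}

\begin{proof}
In both programs, add a further argument $\mathtt L$ to every predicate of $P_7$. It is passed on unchanged except in the two clauses of each guess.

In $P_8$, the heads of those two clauses have $\mathtt{a(L)}$ and $\mathtt{b(L)}$, respectively, in place of $\mathtt L$. We also add the clause
\[
\mathtt{start}(\mathtt X_1,\ldots,\mathtt X_k,\mathtt I,\mathtt K,\mathtt A)\gets q_0(\mathtt X_1,\ldots,\mathtt X_k,\mathtt I,\mathtt K,\mathtt A,\mathtt L).
\]
Let $g'_n$ and $t'_{n,\alpha}$ be $g_n$ and $t_{n,\alpha}$ with $\mathtt{start}$ in place of $q_0$.

In $P_9$, the two heads have $\mathtt{d(U,f(U),L)}$ and $\mathtt{d(f(U),U,L)}$, respectively. Both bodies get the extra term $\mathtt{good(U)}$, and we add the clause of $P_1$. Let $g'_n$ be $g_n$ with the extra argument $\mathtt L$. Let $t'_{n,\alpha}$ be $t_{n,\alpha}$ with the extra argument $\ell$, where $\ell=\mathtt d(\mathtt f^\omega,\mathtt f^\omega,\ell)$. A fair derivation that makes infinitely many guesses binds $\mathtt L$ to $\ell$ in the limit, whichever guesses it makes.

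In both programs the new argument is an unconstrained variable at each move, so it blocks no run. As in Lemma~\ref{lem:run}, we get $t'_{n,\alpha}\in C_P(g'_n)$ iff $(n,\alpha)\in\mathit{IF}$.

Both programs are non-overlapping. For $P_9$ this holds because two finite terms cannot each be a proper subterm of the other. Hence $S_P(g'_n)=C_P(g'_n)$ by Proposition~\ref{prop:sandwich}. By (K1), the set $\{\alpha\mid(n,\alpha)\in\mathit{IF}\}$ is not Borel for some $n$, and then neither is $S_P(g'_n)$.

Finally, rational unification alone changes nothing for $P_8$, because its heads are linear (see the proof of Corollary~\ref{cor:strict}). Restarts alone change nothing for $P_9$, because it has no existential variables.
\end{proof}

\section{Conclusions, Related Work, and Future Work}\label{sec:concl}

The greatest complete Herbrand model overlooks two requirements of an SLD-computation at infinity. Every symbol must be traceable, in finitely many steps, to a clause or goal that writes it, and no node may be identified with one of its proper descendants. Clocks and ranks express these requirements one clause at a time, and give an exact semantics for all programs. That semantics cannot be reduced to finite observations. S-resolution, under the conditions of Section~\ref{sec:S}, computes a set between $C_P$ and $M^\omega_P$ that can.

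The closest earlier results are those on perpetual processes~\cite{EN85,Llo87,LP88,Gol88,Hei92,Jau00}. The case $W=\emptyset$ of Theorem~\ref{thm:main}, without ranks, is the classical correspondence between fair derivations and $M^\omega_P$. Golson's characterisation~\cite{Gol88} covers the most general infinite objects that a program computes, whereas Theorem~\ref{thm:main} covers every computed ground term. Other fixed point semantics of infinite derivations are built from the constraints or substitutions that accumulate during execution~\cite{BDP95,Gor00}. To our knowledge, $\Mclk_P$ is the first semantics by annotated ground terms that is exact for $C_P$ on all programs.

Its ingredients have precedents. Ueda and Morita assign input and output modes to the paths of a term~\cite{UM94}. Deransart and Ma{\l}uszy\'nski study dependencies between positions in proof skeletons~\cite{DM93}. Time annotations are used to exclude deadlock in process calculi~\cite{Kob98} and to ensure productivity in guarded recursion~\cite{AM13}, and a connection with the latter is suggested in~\cite{KJS15}. Acyclicity of classes of nodes is the usual graph form of the occurs check~\cite{PW78}. What we add is a combination of these ideas that is necessary as well as sufficient for computation at infinity.

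Rewriting trees, their transitions and Question~2 come from~\cite{KJS15} and the coalgebraic work behind it~\cite{KPS16}. The inclusion $C_P(g)\subseteq S_P(g)$ corresponds to the valid half of the equivalence stated in~\cite{KJS15}. Later work gives a productivity checker~\cite{KJS16}, sufficient conditions under which loop detection~\cite{GBMSM07} is sound for computations at infinity~\cite{KL17}, and coinductive calculi that reach irrational terms~\cite{BKL19,KRB20}. Theorem~\ref{thm:lower} shows that no effective proof system can be sound and complete for $C_P$, even on rational terms. Analytic lower bounds of this kind are known for fairness~\cite{Har86}, infinitary rational relations~\cite{Fin03} and productivity in term rewriting~\cite{EGH09}. The new point here is that they apply to SLD-resolution on a program for which S-resolution is finitely observable and effective.

Two questions remain. We have not treated programs that mix inductive and coinductive predicates. Also, the clocks of Example~\ref{ex:fold2} are linear expressions. Inferring clocks of that form could give an automatic, though necessarily incomplete, productivity analysis for programs with feedback and existential variables.

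\appendix
\section{Programs Used in the Paper}

\begin{center}\small
\begin{tabular}{|l|l|p{9cm}|}
\hline
Program & Defined in & What it shows\\
\hline\hline
$P_1$ & Example~\ref{ex:good} & The classical model and computation at infinity can agree.\\
\hline
$P_2$, $P_3$ & Example~\ref{ex:bad} & Clocks exclude terms whose symbols are never produced.\\
\hline
$P_4$ & Example~\ref{ex:bad} & Ranks exclude terms blocked by the occurs check.\\
\hline
$P_5$ & Example~\ref{ex:fold} & Linear clocks certify an irrational stream built by feedback.\\
\hline
$P_6$ & Example~\ref{ex:or} & S-resolution computes a term that SLD-resolution does not.\\
\hline
$P_7$ & Section~\ref{sec:lower} & $C_P$ can be non-Borel for an observationally productive program.\\
\hline
$P_8$ & Proposition~\ref{prop:sharp} & Theorem~\ref{thm:obs} needs restarts.\\
\hline
$P_9$ & Proposition~\ref{prop:sharp} & Theorem~\ref{thm:obs} needs rational unification.\\
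\hline
\end{tabular}
\end{center}

\end{document}
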